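\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\af}{\alpha_{\rm first}}
\newcommand{\al}{\alpha_{\rm last}}

\begin{document}

\title{Classification of the weak-recovery phases of binary restricted Boltzmann machines with finitely many hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-unit restricted Boltzmann machine of Hou, Wong and Huang, replica theory predicts that the common part of two correlated receptive fields is learned first, and that the fields are told apart at a later transition. We determine rigorously how far this picture extends. Our teacher has a fixed number $K$ of hidden units and inverse temperature $\beta$. The binary weight vectors of its visible units are drawn independently from a centred law of full support, and the data size is proportional to the input dimension. A phase is described by the combinations of receptive fields with which some learner can reach a nonzero overlap, with limits taken along subsequences. We prove that in every phase each unit is either undetectable or belongs to a cluster of units that are indistinguishable up to sign, and we determine exactly which such patterns occur. For $K=2$, every correlation $q\neq0$ gives two transitions, and the second needs at least $\beta^{-4}\cosh(\beta^2q)/\sqrt{1-q^2}$ samples per visible unit. Correlation therefore always delays it. For $K\ge3$ there is only one transition, unless the correlation matrix lies in a set of codimension $K-2$. Correlations can then lower the last threshold by a factor approaching $K^4$, and by no more. Finally, we construct a six-unit teacher whose correlations have no permutation symmetry, but whose units stay indistinguishable until a sharp second transition, at every temperature. Six is the smallest number of units for which this is possible.
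\end{abstract}

\section{Introduction}

A restricted Boltzmann machine (RBM) explains unlabeled data by hidden units, each coupled to the $N$ visible units through a receptive field. In the teacher--student setting, $M=\alpha N$ samples are drawn from a planted RBM at inverse temperature $\beta$, and one asks what can be inferred about its receptive fields. For one hidden unit, learning starts at $\alpha=\beta^{-4}$ by a spontaneous breaking of the sign symmetry (SSB)~\cite{HT,Huang}. Barra et al.\ conjectured the same value for any finite number of uncorrelated units~\cite{Barra}. Hou, Wong and Huang solved the model with two correlated units by the replica method~\cite{HWH}. They found that correlation lowers the SSB threshold, and that the two planted fields are distinguished only after a further transition, called permutation symmetry breaking (PSB). They suggested that weak correlations favor learning, and asked whether the sequence of SSB and PSB persists in more general models.

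Hou and Huang repeated the replica calculation for a student who knows the prior~\cite{HH}. Th\'eriault, Tosello and Tantari derived the replica equations and their first instability for any finite number of units, and followed the later transitions numerically in examples~\cite{TTT}. Xu, Krzakala and Zdeborov\'a analyzed RBM training on spiked data and related the onset of learning to the spectral threshold~\cite{XKZ}. The model is close to low-rank matrix estimation, whose mean-field theory is well established~\cite{LKZ,Miolane,Reeves}. In supervised multi-index models, Troiani et al.\ described learning by a growing subspace, and showed that learned directions can unlock others~\cite{Troiani}. We adopt their viewpoint. To our knowledge, the subspaces that can occur for an RBM have not been determined, even at the level of replica theory.

Here, we classify these subspaces for the best possible learner (Theorem~\ref{th:class}). The two-step scenario always holds for two correlated units, where we prove that correlation strictly delays PSB (Theorem~\ref{th:two}). It fails for almost every correlation matrix on three or more units (Theorem~\ref{th:gen}). The reason is that a $2\times2$ correlation matrix is automatically invariant under exchange of the units, while a larger one is not. On the other hand, a sharp PSB-type transition does not require a symmetric teacher (Theorem~\ref{th:ex}).

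The subspaces that appear are known in the theory of coupled oscillators as polydiagonal subspaces, and synchrony without symmetry is familiar there~\cite{SGP,NSS}. In particular, a subspace preserved by all odd coordinatewise maps is polydiagonal~\cite[Proposition 4.1]{NSS}. Our Lemma~\ref{lem:geo} is an analogue for posterior means, which do not act coordinatewise.

\section{Model definition and mean-field equations}

\subsection{Teacher with $K$ hidden units}

Fix $K\ge2$ and $\beta>0$. A \emph{teacher} is a law $\mu$ on $\{\pm1\}^K$ with mean zero and full support. Its correlation matrix is $Q=\E_\mu[xx^T]$. The rows $\xi_1,\dots,\xi_N$ of the $N\times K$ weight matrix $\Xi$ are independent with law $\mu$, and its columns $\xi^1,\dots,\xi^K$ are the receptive fields. The data are $M=\lfloor\alpha N\rfloor$ independent samples from
\begin{equation}
\Pr(\sigma\mid\Xi)\propto\prod_{k=1}^K\cosh\Bigl(\frac{\beta}{\sqrt N}\,\xi^k\cdot\sigma\Bigr),\qquad\sigma\in\{\pm1\}^N .
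\end{equation}
For $K=2$ this is the model of~\cite{HWH}, with $q=Q_{12}\in(-1,1)$. The matrices $Q$ of teachers form an open subset of the symmetric matrices with unit diagonal, because a small term $2^{-K}\sum_{j<k}\delta_{jk}x_jx_k$ can be added to $\mu$.

For large $N$, the hidden state $h\in\{\pm1\}^K$ of a sample has law and covariance
\begin{equation}
\nu(h)\propto e^{\beta^2h^TQh/2},\qquad C=\E_\nu[hh^T].
\end{equation}
Both $Q$ and $C$ are positive definite, so $QC$ is diagonalizable with positive eigenvalues. The mean of $h^TQh$ is $K$ under the uniform law and increases with $\beta$. Hence $\operatorname{tr}(QC)\ge K$, and the largest eigenvalue of $QC$ satisfies
\begin{equation}\label{eq:lam}
\lambda_{\max}\ge1,\qquad\text{strictly if }Q\ne I .
\end{equation}
If $Q$ is block diagonal, then $\nu$ is a product, $C$ has the same blocks, and (\ref{eq:lam}) holds for each block.

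\subsection{Phases of learning}

A \emph{learner} knows $\mu$ and $\beta$, and maps the data, possibly at random, to a vector $v\in[-1,1]^N$. Its overlaps with the receptive fields form the vector $m(v)=\Xi^Tv/N$. For $c\in\R^K$ let
\begin{equation}
\chi_N(\alpha,c)=\sup_{\text{learners}}\E\,|c\cdot m(v)| .
\end{equation}
This is a seminorm in $c$, at most $\sqrt K|c|$, and nondecreasing in $\alpha$. By Helly's selection theorem, every sequence of sizes has a subsequence along which $\chi_N$ converges pointwise to some $\chi$. We fix any such subsequence. All results hold for every choice.

We call $c$ \emph{unlearnable} if $\chi(\alpha,c)=0$, and define the \emph{learnable subspace}
\begin{equation}
V(\alpha)=\{c:\chi(\alpha,c)=0\}^\perp .
\end{equation}
It is the smallest subspace that contains the overlap vector of every learner, up to a vanishing error. It grows with $\alpha$, so it is locally constant except at no more than $K$ points. We call these points \emph{transitions}, and denote the first and last by $\af$ and $\al$. A \emph{phase} is a value that $V$ takes on an open interval. Singularities of the free energy that leave $V$ unchanged are not counted.

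For $K=2$ and $q>0$, the random-guess phase of~\cite{HWH} corresponds to $V=\{0\}$, the SSB phase to $V=\R(1,1)$, and the phase with broken teacher permutation symmetry (${\rm PSB_t}$) to $V=\R^2$.

A subspace is \emph{polydiagonal} if it is spanned by vectors in $\{0,\pm1\}^K$ with disjoint supports. We call the supports \emph{clusters} and the remaining units \emph{silent}. For example, $\{(a,-a,b,0)\}$ has clusters $\{1,2\}$ and $\{3\}$, and unit $4$ is silent.

A subspace $W$ with orthogonal projection $P$ is \emph{balanced} if
\begin{equation}
\E_\rho[x\mid Px]=Px\qquad\text{for }\rho=\mu\text{ and for }\rho=\nu .
\end{equation}
In that case $QP=\E_\mu[x(Px)^T]=PQP$, so $QW\subseteq W$. The fixed space of a group of signed permutations preserving $\mu$ is balanced, since the group also preserves $\nu$ and $P$ is the group average.

\subsection{Saddle-point equations and two bounds}

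For $S\succeq0$, a Gaussian channel of strength $S$ outputs $y=S^{1/2}x+z$, with $z$ standard normal. For $x\sim\rho$ put
\begin{equation}
F_\rho(S)=\E\bigl[\langle x\rangle\langle x\rangle^T\bigr],\qquad\langle x\rangle=\E[x\mid y].
\end{equation}
The second moment of a posterior mean grows in the semidefinite order when observations are added. In particular, $F_\rho$ is monotone.

\begin{proposition}\label{prop:sp}
For every $\alpha>0$ there are matrices $A_s,B_s\succeq0$, $s\ge0$, with $A_s\to A_0$ as $s\downarrow0$, such that
\begin{gather}
A_s=F_\mu(\alpha\beta^2B_s+sI),\qquad B_s=F_\nu(\beta^2A_s+sI),\label{eq:sp}\\
V(\alpha)\subseteq\ran A_0\subseteq V(\alpha')\qquad\text{for all }\alpha'>\alpha .\label{eq:ran}
\end{gather}
\end{proposition}

Equations~(\ref{eq:sp}) are the usual Bayes-optimal saddle-point equations~\cite{LKZ,Miolane}. We need their exact link~(\ref{eq:ran}) with arbitrary learners, and prove both in Appendix~\ref{app:sp}. They give one bound in each direction.

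\begin{lemma}\label{lem:up}
If $QCm=\lambda m$ and $\alpha\beta^4\lambda^2>1$, then $m\in V(\alpha)$.
\end{lemma}

\begin{proof}
Comparison with the best linear estimator gives $F_\mu(S)\succeq Q(Q+S^{-1})^{-1}Q$ for $S\succ0$, and similarly for $\nu$. For $s>0$ it follows that $A_s,B_s\succ0$ and
\[
A_s^{-1}\preceq Q^{-1}+\frac{Q^{-1}B_s^{-1}Q^{-1}}{\alpha\beta^2},\qquad
B_s^{-1}\preceq C^{-1}+\frac{C^{-1}A_s^{-1}C^{-1}}{\beta^2}.
\]
Since $C^{-1}Q^{-1}m=m/\lambda$, we get $m^TA_s^{-1}m\le(\alpha\beta^4\lambda^2)^{-1}m^TA_s^{-1}m+{\rm const}$. Thus $m^TA_s^{-1}m$ is bounded by some $L$ independent of $s$, which means $mm^T\preceq LA_s$. Hence $m\in\ran A_0$. Apply this at a slightly smaller $\alpha$ and use~(\ref{eq:ran}).
\end{proof}

\begin{lemma}\label{lem:low}
Let $W$ be balanced, with projection $P$. For $\rho=\mu,\nu$, suppose that the law of $x$ given $Px=p$, reweighted by any external field $e^{b\cdot x}$, has covariance at most $a_\rho(p)I$. Put $\kappa_\rho=\E_\rho[a_\rho(Px)^2]$. If $\alpha\beta^4\kappa_\mu\kappa_\nu<1$, then $V(\alpha)\subseteq W$.
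\end{lemma}

\begin{proof}
Write $S_\perp=(I-P)S(I-P)$. Let $G(\tau)$ be the second moment of the posterior mean of $x\sim\rho$, given $Px$ and a channel of strength $\tau I$. Once $Px$ is known, a channel of strength $S$ is equivalent to one of strength $S_\perp$. Hence $F_\rho(S)\preceq G(\|S_\perp\|)$. Balance gives $G(0)_\perp=0$. The standard identity $G'(\tau)=\E[\Sigma^2]$, where $\Sigma$ is the posterior covariance~\cite{PP}, gives $G'\preceq\kappa_\rho I$. Therefore
\begin{equation}\label{eq:contr}
\|F_\rho(S)_\perp\|\le\kappa_\rho\|S_\perp\| .
\end{equation}
By~(\ref{eq:sp}), $\|(A_0)_\perp\|\le\alpha\beta^4\kappa_\mu\kappa_\nu\|(A_0)_\perp\|$. So $\ran A_0\subseteq W$, and~(\ref{eq:ran}) applies.
\end{proof}

We use three choices of $a_\rho$.
\begin{itemize}
\item[(i)] The choice $a_\rho=|x-Px|^2=K-|Px|^2$ is always valid.
\item[(ii)] If $W$ is a coordinate subspace, and the other units are uniform signs independent of each other and of $Px$, then $a_\rho=1$ is valid.
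\item[(iii)] If the other units are instead one pair of correlation $q=\tanh J$, independent of $Px$, then $a_\rho=1+|q|$ is valid. Indeed, their covariance in a field is $8\sinh(2J)/Z^2$, where the partition function is $Z\ge4\cosh J$. Its modulus is therefore at most $|q|$.
\end{itemize}
Lemma~\ref{lem:up}, and Lemma~\ref{lem:low} with $W=\{0\}$ and (i), show that every teacher satisfies
\begin{equation}\label{eq:basic}
(K\beta)^{-4}\le\af\le\beta^{-4}\lambda_{\max}^{-2}\le\beta^{-4},\qquad\al<\infty .
\end{equation}
If $\mu$ is invariant under exchange of units $1$ and $2$, then $W=\{x_1=x_2\}$ and (i) give $\kappa_\mu=2(1-Q_{12})$ and $\kappa_\nu\le4$. Hence
\begin{equation}\label{eq:pair}
e_1-e_2\ \text{is unlearnable for}\ \alpha\beta^4<\frac1{8(1-Q_{12})} .
\end{equation}

\section{Results and discussion}

First, we list the possible phases. The eigenvectors in Lemma~\ref{lem:up} range over a continuum as the teacher varies, but the phases form a finite set.

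\begin{theorem}\label{th:class}
Fix $K\ge2$ and $\beta>0$.
\begin{itemize}
\item[(a)] Every phase of every teacher is polydiagonal and balanced. In particular, it is invariant under $Q$.
\item[(b)] A polydiagonal subspace is a phase of some teacher if and only if it is not a proper coordinate subspace of dimension one or two.
\end{itemize}
\end{theorem}

Part (b) is proved in Appendix~\ref{app:list}. For part (a), let $T_\rho(W)$ be the span of the vectors $\E_\rho[x\mid Px=p]$, where $P$ projects onto $W$ and $p$ runs over the values of $Px$.

\begin{lemma}\label{lem:geo}
If $T_\mu(T_\nu(V))\subseteq V$, then $V$ is polydiagonal and balanced.
\end{lemma}

\begin{proof}
For a subspace $W$, let $J(W)$ be the set of $k$ for which the functional $w\mapsto w_k$ is nonzero on $W$. Divide $J(W)$ into classes of proportional functionals. Let $\overline W$ be the polydiagonal subspace that has these classes as clusters, with the signs of the proportionality constants. Then $\dim\overline W\ge\dim W$, and $\overline W=W$ if $W$ is polydiagonal. Let $\pi_J$ set the coordinates outside $J$ to zero. We claim that
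\begin{equation}\label{eq:sign}
\pi_{J(W)}T_\rho(W)\supseteq\overline W .
\end{equation}
Take $w\in W$ with $w_k\ne0$ for all $k\in J(W)$. The event that $w\cdot x$ is maximal depends only on $Px$, and has positive probability by full support. On this event $x_k=\sgn w_k$ for $k\in J(W)$. So the left side of~(\ref{eq:sign}) contains the vector $\sgn w$. Different classes define different hyperplanes in $W$. Crossing one of them at a point that lies on no other flips the signs of exactly one class. Differences of sign vectors therefore give all generators of $\overline W$, which proves~(\ref{eq:sign}).

With $U=T_\nu(V)$ we obtain
\[
\dim V\ge\dim T_\mu(U)\ge\dim\overline U\ge\dim U\ge\dim\overline V\ge\dim V .
\]
All these dimensions are equal. Thus $V=T_\mu(U)$, $\pi_{J(U)}V=\overline U$ and $\pi_{J(V)}U=\overline V$. The last two identities give $J(U)\subseteq J(V)\subseteq J(U)$, so $V=\overline U$ and $U=\overline V$. Hence $V$ is polydiagonal and $U=V$. Finally, $T_\mu(V)=T_\nu(V)=V$ says that $V$ is balanced.
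\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}(a)]
Let $P$ project onto $\ran S$. In a channel of strength $S$, the posterior mean is proportional to $\sum_p\varphi(y-S^{1/2}p)\,\E_\rho[x\mathbf 1\{Px=p\}]$, where $\varphi$ is the Gaussian density. Distinct translates of $\varphi$ are linearly independent, so $\ran F_\rho(S)=T_\rho(\ran S)$. Inside a phase $V$, equation~(\ref{eq:ran}) gives $\ran A_0=V$. Then~(\ref{eq:sp}) gives $V=T_\mu(T_\nu(V))$, and Lemma~\ref{lem:geo} applies.
\end{proof}

Next, we consider the minimal model itself.

\begin{theorem}\label{th:two}
For $K=2$, every $\beta>0$ and every $q\in(-1,1)$,
\begin{equation}
\af=\frac{\beta^{-4}}{(1+|q|)^2(1+\tanh\beta^2|q|)^2},\qquad
\al\ge\frac{\beta^{-4}\cosh(\beta^2q)}{\sqrt{1-q^2}} .
\end{equation}
For $q=0$ both thresholds equal $\beta^{-4}$. For $q\ne0$ there are exactly two transitions, and $\af<\beta^{-4}<\al$.
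\end{theorem}

\begin{proof}
The correlation of $\nu$ is $t=\tanh\beta^2q$, and the eigenvalues of $QC$ are $(1+q)(1+t)$ and $(1-q)(1-t)$. Lemma~\ref{lem:up}, and Lemma~\ref{lem:low} with $W=\{0\}$ and (iii), give $\af$ and settle the case $q=0$. If $\alpha>\al$, then $A_0\succ0$ by~(\ref{eq:ran}). The bound on $\al$ now follows from Lemma~\ref{lem:det} in Appendix~\ref{app:det}.
\end{proof}

The value of $\af$ was predicted by linear stability in~\cite{HH}. The bound on $\al$ limits the hypothesis of~\cite{HWH} that weak correlation helps. For two units, any correlation makes the fields strictly harder to tell apart than independent fields, at any noise level. The bound holds for all learners, including the uniform-prior student and the message-passing algorithm of~\cite{HWH}.

Both conclusions change when a third unit is added.

\begin{theorem}\label{th:gen}
Let $K\ge3$. Call $Q$ \emph{generic} if its only invariant polydiagonal subspaces are $\{0\}$ and $\R^K$.
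\begin{itemize}
\item[(a)] A teacher with generic $Q$ has a single transition at every $\beta$, so that $\af=\al\le\beta^{-4}\lambda_{\max}^{-2}$. For $\alpha>\beta^{-4}\lambda_{\max}^{-2}$ and any $c\ne0$, some polynomial-time learner attains $\liminf_N\E|c\cdot m(v)|>0$.
\item[(b)] The non-generic matrices lie in finitely many affine subspaces of codimension at least $K-2$. In one subspace of codimension exactly $K-2$, a nonempty relatively open set of matrices is realized by teachers with at least two transitions at every $\beta$. For $K=3$, $Q$ is generic whenever $|Q_{12}|,|Q_{13}|,|Q_{23}|$ are distinct.
\item[(c)] The infimum of $\beta^4\al$ over teachers and temperatures is $K^{-4}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The first statement follows from Theorem~\ref{th:class}(a) and~(\ref{eq:basic}). The learner is constructed in Appendix~\ref{app:alg}.

(b) Let $W$ be polydiagonal of dimension $0<r<K$, and put $n=\min(r,K-r)$. Let $\mathcal D$ be the space of symmetric matrices whose quadratic form vanishes on both $W$ and $W^\perp$. It has dimension $r(K-r)$, and $QW\subseteq W$ is equivalent to $Q-I\perp\mathcal D$. The number of independent conditions on the off-diagonal entries is $r(K-r)$ minus the dimension of the space of diagonal matrices in $\mathcal D$.

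A diagonal $D\in\mathcal D$ vanishes on silent units and on clusters of size one. It also satisfies $D_{jj}+D_{kk}=0$ for distinct $j,k$ in one cluster, so it vanishes on clusters of size at least three. Each cluster of size two contributes at most one dimension, and there are at most $n$ of them. The codimension is thus at least $n(K-1-n)\ge K-2$.

Teachers invariant under exchange of units $1$ and $2$, with $Q_{12}>7/8$, realize a relatively open subset of $\{Q_{1k}=Q_{2k}\text{ for }k\ge3\}$. They have $\af<\al$ by~(\ref{eq:basic}) and~(\ref{eq:pair}). For $K=3$ the nontrivial patterns are, up to signed permutations, $(a,a,a)$, $(a,a,b)$, $(a,a,0)$, $(a,b,0)$ and $(0,0,a)$. Invariance of any of them forces $|Q_{13}|=|Q_{23}|$.

(c) The lower bound is~(\ref{eq:basic}). By (b), there are teachers with generic $Q$ tending to the all-ones matrix. Then $\lambda_{\max}$ tends to the mean of $(\sum_kh_k)^2$ under the weight $e^{\beta^2(\sum_kh_k)^2/2}$. This mean tends to $K^2$ as $\beta\to\infty$. Now use (a).
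\end{proof}

For example, three units with correlations $0.1$, $0.2$ and $0.3$ have no intermediate phase at any temperature. The infimum in (c) is $1/81$ for three units, whereas Theorem~\ref{th:two} shows that it is $1$ for two. These statements concern whether an overlap vanishes. They give no explicit lower bound on its size.

Finally, we ask what the exceptional teachers can do. Call a teacher \emph{asymmetric} if $\pm I$ are the only signed permutation matrices that commute with $Q$.

\begin{theorem}\label{th:ex}
\leavevmode
\begin{itemize}
\item[(a)] For every $K\ge2$ and $\beta>0$, some teacher has $K$ transitions, the largest possible number.
\item[(b)] There is an asymmetric teacher with $K=6$ such that, at every $\beta$, $V(\alpha)$ is the line spanned by $\mathbf 1=(1,\dots,1)$ for $1<\alpha\beta^4<7$.
\item[(c)] An asymmetric teacher with $K\le5$ has a single transition for all but finitely many $\beta$.
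\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\lfloor K/2\rfloor$ independent pairs with correlations $7/8<q_1<q_2<\dots<1$, and one further independent unit if $K$ is odd. Put $t_j=\tanh\beta^2q_j$. By Lemmas~\ref{lem:up} and~\ref{lem:low}, with (iii) and (ii), pair $j$ stops being silent at $\alpha\beta^4=[(1+q_j)(1+t_j)]^{-2}<1$, and the extra unit does so at $\alpha\beta^4=1$. By~(\ref{eq:pair}) and Lemma~\ref{lem:up}, the difference of pair $j$ stops being unlearnable at some point with
\[
1<\frac1{8(1-q_j)}\le\alpha\beta^4\le\frac1{(1-q_j)^2(1-t_j)^2}.
\]
Choose the $q_j$ successively so close to $1$ that these intervals are disjoint.

(b) Label the edges of the complete graph on six units by $\ell_{jk}\in\{1,\dots,5\}$, where $\ell_{jk}\equiv j+k$ and $\ell_{j6}\equiv2j\pmod5$ for $j,k\le5$. Each unit meets each label exactly once. With $\epsilon=10^{-4}$, define
\begin{equation}
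\mu(x)=\frac{1-\epsilon}2\,\mathbf 1\{x=\pm\mathbf 1\}+\frac\epsilon{64}\Bigl(1+\frac{L(x)}{50}\Bigr),\qquad L(x)=\sum_{j<k}\ell_{jk}x_jx_k .
\end{equation}
Since $|L|\le45$, this is a teacher, and $Q_{jk}=1-\epsilon+\epsilon\ell_{jk}/50$.

We check that $\R\mathbf 1$ is balanced. Both $\mu$ and $\nu$ are functions of $|\sum_kx_k|$ and $L(x)$. A state with one minus sign has $L=15$. A state with minus signs at $j$ and $k$ has $L=4\ell_{jk}-15$, and each unit meets each label once. In both cases all units are equally likely to be negative. The cases of three, four and five minus signs follow from the symmetry $x\mapsto-x$.

Choice (i) gives $\kappa_\mu\le36\epsilon$ and $\kappa_\nu\le36$. So $V(\alpha)\subseteq\R\mathbf 1$ for $\alpha\beta^4<7$. By~(\ref{eq:basic}), $V(\alpha)\ne\{0\}$ for $\alpha\beta^4>1$.

It remains to prove asymmetry. All entries of $Q$ are positive, so a symmetry is, up to a global sign, a permutation that preserves the labels. If it fixes one unit, it fixes all. A symmetry of prime order therefore has no fixed unit, and its order is $2$ or $3$. A $3$-cycle would give two adjacent edges the same label. An involution must fix one of the three edges of each label, hence at least five edges, but it fixes only three.

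(c) See Appendix~\ref{app:five}.
\end{proof}

In example (b), a learner who knew the six fields could identify each of them from its correlations with the others. Nevertheless, up to a sharp transition, every learner has asymptotically the same overlap with all six.

\section{Summary}

We have determined the possible weak-recovery phases of a binary RBM with finitely many hidden units and a centred weight law of full support. (i) The phases are exactly the polydiagonal subspaces other than proper coordinate axes and planes. Learning can only activate silent units and split clusters, which confirms that the two kinds of event identified in~\cite{HWH} are the only ones. (ii) Their separation into successive transitions is a phenomenon of codimension $K-2$, so it is typical only in the minimal model. (iii) Correlation cannot lower the last threshold for $K=2$. For $K\ge3$, the optimal gain is a factor $K^4$. (iv) From six units on, a delayed splitting can occur at all temperatures without any permutation symmetry of the teacher.

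Several questions remain open. We have bounded $\al$ but not computed it, and we have not shown that it is independent of the subsequence of sizes. Our lower bounds apply to every student, but the classification describes the best learner. It does not cover transitions specific to a mismatched student, such as the ${\rm PSB_s}$ transition of~\cite{HWH}. Real-valued weights and growing $K$ are also not covered.

\appendix

\section{Derivation of the saddle-point equations}\label{app:sp}

We prove Proposition~\ref{prop:sp}.

\paragraph{Decoupling.}
A sample is generated by drawing $h^a$ from $\nu_\Xi(h)\propto\prod_i\cosh(\beta\xi_i\cdot h/\sqrt N)$ and setting
\begin{equation}\label{eq:U}
\sigma_i^a=\sgn\bigl(\tanh(\beta\xi_i\cdot h^a/\sqrt N)-U_{ia}\bigr),
\end{equation}
with independent $U_{ia}$ uniform on $[-1,1]$. The oscillation of $\ln(\nu_\Xi/\nu)$ is $O(\|\Xi^T\Xi/N-Q\|+1/N)$. Both relative entropies between $\nu_\Xi$ and $\nu$ are bounded by its square, whose mean is $O(1/N)$. The true model and the model with $h^a\sim\nu$ are therefore at bounded relative entropy in both directions. The inequality $\Pr(E)\ln(1/\Pr'(E))\le{\rm KL}(\Pr\|\Pr')+\ln2$ shows that the same events have vanishing probability in both. So they have the same unlearnable directions.

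From now on the $h^a$ are independent of $\Xi$, with law $\nu$. They form the rows of a matrix $H$. We may pass to further subsequences, since this does not change $\chi$.

\paragraph{Order parameters.}
Observe in addition every $\xi_i$ and every $h^a$ through a Gaussian side channel of strength $sI$. Let $A^N(s)=\E\langle\xi_1\rangle\langle\xi_1\rangle^T$ and $B^N(s)=\E\langle h^1\rangle\langle h^1\rangle^T$, where brackets denote posterior means. Both are monotone in $s$. Pass to a subsequence along which they converge for all rational $s$, and define $A_s=\lim_{s'\downarrow s}\lim_NA^N(s')$ and likewise $B_s$. Then $A_s\to A_0$ as $s\downarrow0$.

We use Barbier's overlap concentration theorem~\cite{Barbier} in the following form. Let a bounded $n\times K$ signal $X$ be observed through an arbitrary channel, and row by row through a Gaussian channel of strength $\Lambda$. Suppose that the log-partition function of the posterior has variance $O(n)$, uniformly for bounded $\Lambda$. If $\eta_n\to0$ slowly enough, then there are matrices $\eta_nI\preceq\Lambda_n\preceq c_K\eta_nI$ for which the overlap $X^TX'/n$ with a posterior sample $X'$ concentrates in $L^2$ around its mean. Here $c_K$ depends only on $K$.

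The variance condition holds for $X=\Xi$ and $X=H$ by the Efron--Stein inequality. Flipping one $\sigma_i^a$ changes the log-partition function by $O(N^{-1/2})$. Resampling one of the $NM$ variables $U_{ia}$ flips at most one entry. Resampling one $\xi_i$ or $h^a$ flips each of $O(N)$ entries independently with probability $O(N^{-1/2})$, so the number of flips has second moment $O(N)$. Changing one side observation has an effect of order one in $L^2$. The total is $O(N)$.

\paragraph{Proof of (\ref{eq:sp}).}
This is a cavity computation in the style of~\cite{Miolane}. Fix $s\ge0$ and let $\eta_N\to0$ slowly. Remove visible unit $1$. Use side strength $(s+\eta_N)I$ for the rows of $\Xi$ and $sI+\Lambda_N$ for the rows of $H$, with $\Lambda_N$ chosen so that $H^TH'/M$ concentrates in this cavity system.

The mean of this overlap tends to $B_s$. It is at most $B^N(s+c_K\eta_N)$. It is also at least $B^N(s+\eta_N/2)$, because a spare observation $y^a$ of $h^a$ of strength $\eta_N/2$ can simulate the missing unit. To simulate it, draw $x\sim\mu$, and draw $\sigma_1^a$ with mean $f_x(y^a)$, where $\E[f_x(y^a)\mid h^a]=\tanh(\beta x\cdot h^a/\sqrt N)$. Such an $f_x$ exists by linear independence of Gaussian translates, and $|f_x|\le1$ if $\eta_N$ decays slowly enough.

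Given the cavity observations and $\xi_1=x$, the removed entries have density $L_x$ with respect to the uniform law. We compare it with $\widetilde L_x$, where
\[
L_x=\Bigl\langle\prod_a\Bigl(1+\sigma_1^a\tanh\frac{\beta x\cdot h^a}{\sqrt N}\Bigr)\Bigr\rangle,\qquad
\widetilde L_x=\prod_a\Bigl(1+\sigma_1^a\frac{\beta x\cdot\langle h^a\rangle}{\sqrt N}\Bigr),
\]
and the brackets refer to the cavity system. Put $S=\alpha\beta^2B_s$. The overlap of two posterior samples has the same law as $H^TH'/M$, so it tends to $B_s$. By Jensen's inequality, this remains true when one or both samples are replaced by $\langle H\rangle$. Hence the uniform averages of $L_x^2$, $L_x\widetilde L_x$ and $\widetilde L_x^2$ all tend to $e^{x^TSx}$ in probability. The two laws are therefore close in total variation, and we may use $\widetilde L_x$ to compute the minimal mean square error of $\xi_1$.

Now $\ln\widetilde L_x=x\cdot\zeta-x^TSx/2+o(1)$ in probability, where $\zeta=\beta N^{-1/2}\sum_a\sigma_1^a\langle h^a\rangle$. Under $\widetilde L_x$, the vector $\zeta$ tends in law to $\mathcal N(Sx,S)$. This is a Gaussian channel of strength $S$. Adding the side channel of unit $1$ gives $\E\langle\xi_1\rangle\langle\xi_1\rangle^T\to F_\mu(S+sI)$ in the restored system. The left side lies between $A^N(s+\eta_N)$ and $A^N(s+c_K\eta_N)$, so it also tends to $A_s$. This is the first equation. Removing a sample instead of a visible unit gives the second.

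\paragraph{Proof that $V(\alpha)\subseteq\ran A_0$.}
Let $v$ be a learner, and let $y_i$ be the side observations of the $\xi_i$ at a fixed $s>0$. The estimate $\hat m=(N\sqrt s)^{-1}\sum_iv_i\,c\cdot y_i$ differs from $c\cdot m(v)$ by $o(1)$ in $L^2$. Thus
\[
\E(c\cdot m(v))^2+o(1)=\frac1N\sum_i\E\bigl[\hat m\,v_i\,c\cdot\langle\xi_i\rangle\bigr]\le\bigl(\E\hat m^2\bigr)^{1/2}\bigl(c^TA^N(s)c\bigr)^{1/2}.
\]
Letting $N\to\infty$ and then $s\to0$ gives $\limsup\E(c\cdot m(v))^2\le c^TA_0c$. So every $c\in\ker A_0$ is unlearnable.

\paragraph{Proof that $\ran A_0\subseteq V(\alpha')$.}
Choose side channels of strength $O(\eta_N)$ as above, now such that a posterior sample satisfies $\Xi^T\Xi'/N\to A_0$. Let $D$ be the likelihood ratio of the side observations, given $\Xi$ and $H$, against pure noise. Then $\E|\ln D|=o(N)$. For some $\delta_N\to0$, both $\|\Xi^T\Xi'/N-A_0\|\le\delta_N$ and $D\le e^{N\delta_N}$ hold with probability tending to one.

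Run the same sampler with pure noise in place of the side observations. For typical $\Xi$, $H$ and data, it still achieves the first inequality with probability at least $e^{-N\delta_N}/2$. Repeating it $\lceil Ne^{N\delta_N}\rceil$ times gives a list of $e^{o(N)}$ vectors, computed from the data alone. With high probability, every column $m$ of $A_0$ is within $o(1)$ of the overlap of a list member.

We shorten the list with the remaining $(\alpha'-\alpha)N$ samples. For a difference $w$ of two members, $w\cdot\sigma/\sqrt N$ is uniformly sub-Gaussian, and
\[
\E\bigl[(w\cdot\sigma)^2/N\mid\Xi,w\bigr]=|w|^2/N+\beta^2m(w)^TCm(w)+O(1/N).
\]
Fix $\delta>0$. By Bernstein's inequality and a union bound, with high probability the learner can estimate all distances $|C^{1/2}(m(v)-m(v'))|$ on the list to within $\delta$. Take a maximal sublist whose estimated mutual distances exceed $2\delta$. Its true mutual distances exceed $\delta$, so its size is bounded independently of $N$. One of its members has $|C^{1/2}(m(v)-m)|\le4\delta$. Output a uniformly random member of the sublist. If $c\cdot m\ne0$ and $\delta$ is small, this learner shows that $\chi(\alpha',c)>0$. Hence $m\in V(\alpha')$. \qed

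\section{Derivation of the lower bound for two hidden units}\label{app:det}

\begin{lemma}\label{lem:det}
Let $K=2$. If~(\ref{eq:sp}) with $s=0$ has a solution with $A_0\succ0$, then $\alpha\beta^4\ge\cosh(\beta^2q)/\sqrt{1-q^2}$.
\end{lemma}

\begin{proof}
Let $\rho$ be the centred law of two signs with correlation $q$. Let $S$ be diagonal in the basis $e_\pm=(1,\pm1)/\sqrt2$, with entries $s_\pm$. Then $F_\rho(S)$ is diagonal in this basis by exchange symmetry. We claim that
\begin{equation}\label{eq:det}
\det F_\rho(S)\le(1-q^2)\det S .
\end{equation}
The vector $x$ equals $\pm\sqrt2e_+$ with total probability $(1+q)/2$, and $\pm\sqrt2e_-$ otherwise. Put $Y_\pm=\sqrt{2s_\pm}\,e_\pm\cdot y$. The posterior probability of the axis $e_+$ is
\[
\pi=\Bigl(1+\gamma\,\frac{\cosh Y_-}{\cosh Y_+}\Bigr)^{-1},\qquad\gamma=\frac{1-q}{1+q}\,e^{s_+-s_-},
\]
and $e_+\cdot\langle x\rangle=\sqrt2\,\pi\tanh Y_+$. In $F_{++}=2\E[\pi^2\tanh^2Y_+]$, replace one factor $\pi$ by the indicator that $x$ lies on the axis $e_+$. In the other factor use $\cosh Y_-\ge1$. Treating $F_{--}$ in the same way, we get
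\[
F_{\pm\pm}\le(1\pm q)\,\E\,\frac{\tanh^2X_\pm}{1+\gamma^{\pm1}u_\pm^2},\qquad u_\pm=\sqrt{\sech X_\pm},
\]
where $X_\pm\sim\mathcal N(2s_\pm,2s_\pm)$ may be taken independent. The Cauchy--Schwarz inequality and $u_\pm\le1$ give
\[
(1+\gamma u_+^2)(1+\gamma^{-1}u_-^2)\ge(1+u_+u_-)^2\ge\tfrac14(1+u_+)^2(1+u_-)^2 .
\]
Therefore
\begin{equation}\label{eq:prod}
\det F_\rho(S)\le4(1-q^2)\prod_\pm\E\,\frac{\tanh^2X_\pm}{(1+u_\pm)^2}.
\end{equation}
With $r=\sqrt{\cosh X}$, the odd function $4\tanh X/(1+\sqrt{\sech X})^2=4\sinh X/(1+r)^2$ has derivative
\[
\frac{4(r^2-r+1)}{r(1+r)^2}=1-\frac{(r-1)(r^2-r+4)}{r(1+r)^2}\le1 .
\]
So each expectation in~(\ref{eq:prod}) is at most $\frac14\E[X_\pm\tanh X_\pm]$. The law of $X_\pm$ is $e^X$ times an even measure, so $\E[X_\pm\tanh X_\pm]=\E X_\pm=2s_\pm$. This proves~(\ref{eq:det}).

The map $\mathcal F(A)=F_\mu(\alpha\beta^2F_\nu(\beta^2A))$ is monotone and preserves matrices that are diagonal in the basis $e_\pm$. Since $\mathcal F(A_0)=A_0\preceq Q$, we have $A_0\preceq\mathcal F^n(Q)$ for all $n$. Applying~(\ref{eq:det}) to $\mu$ and to $\nu$ yields
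\[
0<\det A_0\le\bigl[\alpha^2\beta^8(1-q^2)(1-\tanh^2\beta^2q)\bigr]^n\det Q .
\]
The bracket must be at least one.
\end{proof}

\section{The list of possible phases}\label{app:list}

We prove Theorem~\ref{th:class}(b).

\paragraph{Excluded subspaces.}
Suppose that a proper coordinate subspace $\R^J$ with $|J|\in\{1,2\}$ is a phase on an open interval. It is invariant under $Q$, so $Q$ is block diagonal and $\nu$ is a product. By~(\ref{eq:lam}) for the silent block and Lemma~\ref{lem:up}, $\alpha\beta^4\le1$ on the interval.

On the other hand, $\ran A_0=\ran B_0=\R^J$ there. The $J\times J$ blocks of $A_0$ and $B_0$ thus form a positive definite solution of~(\ref{eq:sp}) for the marginal teacher on $J$. This forces $\alpha\beta^4\ge1$, by~(\ref{eq:contr}) with $\kappa_\rho=1$ if $|J|=1$, and by Lemma~\ref{lem:det} if $|J|=2$. The two inequalities cannot both hold on an open interval.

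\paragraph{Construction of the others.}
The subspaces $\{0\}$ and $\R^K$ are phases by~(\ref{eq:basic}). Let $W$ be any other allowed subspace, with generators $u_1,\dots,u_r\in\{0,\pm1\}^K$, cluster sizes $n_1,\dots,n_r$, and set $J$ of non-silent units. Take a centred full-support law on $\{\pm1\}^r$ with correlation matrix $Q^0$, and put $\epsilon=K^{-4}$.

Define $\mu$ as follows. With probability $1-\epsilon$, set $x_J=\sum_jy_ju_j$ with $y$ drawn from this law. Otherwise let $x_J$ be uniform. Let the silent coordinates be independent uniform signs. The subspaces $W\oplus\R^{J^c}$ and $\R^J$ are fixed spaces of symmetry groups of $\mu$, so they are balanced. Both have $\kappa_\mu\kappa_\nu\le1$, by (i) and (ii) respectively. Hence $V(\alpha)\subseteq W$ for $\alpha\beta^4<1$.

If all $n_j\ge2$, take $Q^0=I$. Each cluster is then a block of $Q$ different from the identity. By~(\ref{eq:lam}) and Lemma~\ref{lem:up}, $\dim V(\alpha)\ge r$ for $\alpha\beta^4$ slightly below one. So $V(\alpha)=W$ there.

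Otherwise $r\ge3$, or $r=2$ and $n_1\ne n_2$. In the basis $u_j$, the matrix $Q$ acts on $W$ as $(1-\epsilon)Q^0D+\epsilon I$, where $D={\rm diag}(n_j)$. Invariance of a given subspace is an affine condition on $Q^0$. If it holds identically, the subspace is invariant under $D$ and under all $E_{jk}+E_{kj}$ with $j\ne k$, where $E_{jk}$ are the matrix units. In both cases these generate the full matrix algebra, so the subspace is $\{0\}$ or $W$.

We can therefore choose $Q^0\ne I$ so that none of the finitely many polydiagonal subspaces strictly between $\{0\}$ and $W$ is invariant. By Theorem~\ref{th:class}(a) and Lemma~\ref{lem:up}, $V(\alpha)=W$ for $\lambda_{\max}^{-2}<\alpha\beta^4<1$. This interval is nonempty by~(\ref{eq:lam}). \qed

\section{Teachers with at most five hidden units}\label{app:five}

We prove Theorem~\ref{th:ex}(c). Suppose that $K\le5$ and that there are several transitions for infinitely many $\beta$. Then some polydiagonal $W\ne\{0\},\R^K$ is balanced for infinitely many $\beta$. We exhibit a symmetry of $Q$.

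Balance for $\nu$ reads $\sum_{h:Ph=p}(h-p)e^{\beta^2h^TQh/2}=0$. A nonzero exponential sum has finitely many real zeros. Hence the mean of $h$ equals $p$ on each level set of the energy $h^TQh$ within $\{Ph=p\}$. After changing signs of units, all generators of $W$ are nonnegative. Then $QW\subseteq W$ says:
\begin{itemize}
\item[$(*)$] For each cluster $\Gamma$, the sum $\sum_{l\in\Gamma}Q_{kl}$ is constant as $k$ runs over any cluster, and is zero for silent $k$.
\end{itemize}
If all clusters have size at most two, $2P-I$ is a signed permutation that commutes with $Q$ and differs from $\pm I$. Otherwise let $\Gamma=\{1,\dots,n\}$ be a cluster with $n\ge3$.

\emph{Case $n=5$.} By $(*)$, the state with minus signs at $j$ and $k$ has energy ${\rm const}+8Q_{jk}$. So each level set of the $Q_{jk}$ is a regular graph on five vertices. Either all off-diagonal entries are equal, or they form two complementary pentagons. A rotation is a symmetry.

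\emph{Case $n=4$.} By $(*)$, $Q_{12}=Q_{34}$, $Q_{13}=Q_{24}$ and $Q_{14}=Q_{23}$. If there is no silent unit, every double transposition of $\Gamma$ is a symmetry. If unit $5$ is silent, the two states whose only minus sign in $\Gamma$ is at $k$ have energies ${\rm const}\pm4Q_{k5}$. The four numbers $Q_{k5}$ thus have equal modulus, and they sum to zero. One double transposition preserves them.

\emph{Case $n=3$.} By $(*)$, the three correlations inside $\Gamma$ are equal. It suffices to show that $Q_{kl}$ does not depend on $k\in\Gamma$ for $l\notin\Gamma$. If $\{l\}$ is a cluster, this is $(*)$. For the other cases, fix a value of $Ph$ with one minus sign in $\Gamma$. The multiset of energies of the states with that sign at $k$ cannot depend on $k$.

If exactly one unit $l$ is silent, the energies are ${\rm const}\pm4Q_{kl}$. If $\{4,5\}$ is a cluster and $h_4=-h_5$, they are ${\rm const}\pm4(Q_{k4}-Q_{k5})$, while $Q_{k4}+Q_{k5}$ is constant by $(*)$. In both cases we get three real numbers of equal modulus and zero sum, so they vanish.

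If units $4$ and $5$ are both silent, the energies are, up to a constant, $g\pm x_k$ and $-g\pm y_k$. Here $g=2Q_{45}$, $x_k=4(Q_{k4}+Q_{k5})$, $y_k=4(Q_{k4}-Q_{k5})$, and $\sum_kx_k=\sum_ky_k=0$. The second and third power sums show that $x_k^2+y_k^2$ and $g(x_k^2-y_k^2)$ do not depend on $k$. If $g\ne0$, all $x_k$ and $y_k$ vanish as before. If $g=0$, the points $z_k=x_k+iy_k$ form an equilateral triangle centred at zero, and so do the $z_k^4$. The fourth power sum shows that the $z_k^4$ have equal real parts. Hence all $z_k$ vanish. \qed

\section{A polynomial-time learner}\label{app:alg}

We complete the proof of Theorem~\ref{th:gen}(a), working in the decoupled model of Appendix~\ref{app:sp}. Fix $\alpha_0$ with $\beta^{-4}\lambda_{\max}^{-2}<\alpha_0<\alpha$, and put $\epsilon=(\alpha-\alpha_0)/K$.

\paragraph{Spectral start.}
Use $M_0=\lfloor\alpha_0N\rfloor$ samples, and put $Z_{ia}=\sgn(-U_{ia})$ in~(\ref{eq:U}). Given $\Xi$ and $H$, the differences $\sigma_i^a-Z_{ia}$ are independent, with second and fourth moments $O(N^{-1/2})$. For a matrix with independent centred entries $X_{ia}$, Lata\l a's inequality~\cite{Latala} bounds the expected norm by a constant times
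\[
\max_i\Bigl(\sum_a\E X_{ia}^2\Bigr)^{1/2}+\max_a\Bigl(\sum_i\E X_{ia}^2\Bigr)^{1/2}+\Bigl(\sum_{i,a}\E X_{ia}^4\Bigr)^{1/4}.
\]
For the centred differences this is $O(N^{3/8})$. So the data matrix divided by $\sqrt{M_0}$ equals $Z/\sqrt{M_0}+D+o(1)$ in norm, where $D=\beta\,\Xi H^T/\sqrt{NM_0}$ is independent of $Z$ and $\|D\|\to d=\beta\sqrt{\lambda_{\max}}$.

We have $\|Z\|^2/M_0\to(1+\alpha_0^{-1/2})^2$. For a perturbation of bounded rank with $d>\alpha_0^{-1/4}$, $\|Z/\sqrt{M_0}+D\|^2$ tends to the strictly larger value $(d^2+1)(d^2+\alpha_0^{-1})/d^2$~\cite[Theorem 2.2]{Ding}. That theorem assumes distinct singular values, which an arbitrarily small change of $D$ provides.

Thus the top left singular vector $x$ of the data has $|D^Tx|$ bounded below. Moreover $|D^Tx|\le\beta\sqrt K\,|m(\sqrt Nx)|$. Clipping the entries of $\sqrt Nx$ at $\pm L$ changes each overlap by at most $1/L$. Taking $L$ large and dividing by $L$ gives a learner with $|m(v)|\ge\delta$ with high probability, for some $\delta>0$.

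\paragraph{One round of message passing.}
Round $v$ to independent signs with means $v_i$. This changes $m(v)$ by $o(1)$. With $n=\lfloor\epsilon N\rfloor$ fresh samples, and nonzero smooth compactly supported functions $f$ and $g$, compute
\[
y_{a\to i}=\frac1{\sqrt N}\sum_{j\ne i}v_j\sigma_j^a,\qquad b_i=\frac1{\sqrt n}\sum_{a=1}^n\sigma_i^a\,g(y_{a\to i}),\qquad v_i'=f(b_i).
\]
Condition on $\Xi$ and $v$, with $m(v)\to m$ and with the empirical law of the rows tending to $\mu$. Given $h^a$, the field $y_{a\to i}$ is independent of $\sigma_i^a$ and tends in law to $\mathcal N(\beta m\cdot h^a,1)$. With $z$ standard normal, put
\[
u(m)=\E[h\,g(\beta m\cdot h+z)],\qquad\tau(m)^2=\E[g(\beta m\cdot h+z)^2].
\]
The terms of $b_i$ are bounded and independent over $a$. They have mean $\beta N^{-1/2}(\xi_i\cdot u(m)+o(1))$ and variance $\tau(m)^2+o(1)$. Their covariance with the terms of $b_j$, $j\ne i$, is $O(N^{-1/2})$. These estimates are uniform in $i$ and $j$. The bivariate central limit theorem and Chebyshev's inequality give
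\[
m(v')\to\Psi(m)=\E\bigl[\xi\,f\bigl(\beta\sqrt\epsilon\,\xi\cdot u(m)+\tau(m)z\bigr)\bigr],
\]
and $\Psi$ is continuous.

Fix $m$. By linear independence of Gaussian translates, $g$ can be chosen so that $u(m)$ is any prescribed nonzero $u\in T_\nu(\R m)$. Then $f$ can be chosen, with $|f|\le1$, so that $\Psi(m)$ is a positive multiple of any prescribed nonzero $m'\in T_\mu(\R u)$.

\paragraph{Iteration.}
Consider the finite set consisting of $c$ and the differences of points of $\{\pm1\}^K$. Call $m\in W$ \emph{typical in $W$} if the only members of this set orthogonal to $m$ are those orthogonal to all of $W$. Such vectors exist, and they satisfy $T_\rho(\R m)=T_\rho(W)$.

Start from any $m\ne0$ and $W=\R m$. Choose $u$ typical in $T_\nu(W)$ and $m'$ typical in $T_\mu(T_\nu(W))$. Both are nonzero by~(\ref{eq:sign}). A suitable convex combination of $v$ and $v'$ then has a limiting overlap that is typical in $W+T_\mu(T_\nu(W))$. Since $Q$ is generic, Lemma~\ref{lem:geo} shows that this space is strictly larger than $W$ unless $W=\R^K$. After at most $K-1$ rounds, the overlap has a nonzero scalar product with $c$.

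By continuity, the same sequence of rounds works for all starting overlaps in a neighborhood of $m$. Finitely many such neighborhoods cover $\{\delta\le|m|\le\sqrt K\}$. A learner that picks one of the corresponding sequences at random has $\liminf_N\E|c\cdot m(v)|>0$. \qed

\end{document}
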